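\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{req}{Remark}
\newtheorem{exe}{Example}
\newcommand{\Dc}{{}^{C}\!D^{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Finite Time Stability of Linear Fractional-Order Systems with Uncertain Delays Is Undecidable in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a linear Caputo system with rational matrices is finite time stable, in the maximum norm, for all delays below a given bound. For the orders $1,\frac12,\frac13,\dots$, one time-varying delay suffices. For every other rational order in $(0,1)$ we use one time-varying delay and one unknown constant delay. The dimension, the horizon, the delay bound and the two thresholds are fixed, and the systems may be assumed finite time stable for all constant delays. In the same setting, computing the optimal bound to a prescribed number of digits is NP-hard. The proof encodes the solutions of a Diophantine equation in the frequencies of the delay.
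\end{abstract}

\section{Introduction}\noindent
Finite Time Stability (FTS) requires that all solutions starting in a given ball stay in a given larger ball up to a given time. For Fractional-Order Time Delay Systems (FOTDSs) the delay is usually known only through an upper bound, so one wants FTS for all delays that respect this bound.

The usual criteria fall into three groups. The first relies on Gronwall inequalities \cite{DuLu,LS,PT} and the second on Lyapunov functions and matrix inequalities \cite{TPN}. The third is the fixed point approach of Ben Makhlouf \cite{BM}, which is our starting point. It bounds the solutions of
$$\Dc x(t)=A_0x(t)+A_1x(t-g(t))+A_2d(t)+f(t,x(t),x(t-g(t)),d(t))$$
simultaneously for all bounded continuous delays $g$. All these criteria are sufficient conditions, and much effort goes into making them less conservative. The natural goal of this effort is a checkable condition that is also necessary.

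We show that, in the maximum norm, no such condition exists, even for $f=0$ and $A_2=0$. If $1/\beta$ is an integer, which includes ordinary delay equations, FTS for all delays $0\le g(t)\le\frac14$ on the interval $[0,1]$ is undecidable in a fixed dimension. For the other rational orders in $(0,1)$ the same holds when the system has a second delay, which is constant and unknown. In both cases a bound on $\dot g$ does not help, and computing the optimal FTS bound to a prescribed number of digits is NP-hard (Theorem~\ref{main}).

The closest earlier results that we know of concern an infinite horizon. Toker and \"Ozbay \cite{TO} proved NP-hardness of robust stability with several constant delays. Blondel and Tsitsiklis \cite{BT} proved that boundedness of matrix products is undecidable. From this, Jungers et al.\ \cite{JDD} deduced the same for discrete-time systems with switching delays. Undecidability was recently obtained for uniform stability of continuous-time switched linear systems \cite{SW} and for Lyapunov stability of polynomial vector fields \cite{Ko}. In these undecidability results the system has unlimited time in which to carry out a computation. On a bounded interval one might expect linear problems to be decidable. For example, under Schanuel's conjecture one can decide whether an output of a linear differential equation vanishes in a bounded interval \cite{COW}.

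Our systems run for one unit of time and contain no feedback loop. The unbounded resource is the frequency of the delay. A cascade of integrators evaluates a polynomial in the power spectrum of $g$, and this polynomial can be positive only if some frequencies of $g$ solve a prescribed Diophantine equation. The idea of reducing Hilbert's tenth problem to an inequality between multiple integrals follows Hatami and Norine \cite{HN}; see also \cite{BRW}, where power sums of eigenvalues are used. Realizing polynomial Volterra kernels by chains of integrators is classical for bilinear systems \cite{Br}.

\section{Basic results}\noindent
We first recall the tools and prove three lemmas.

\begin{defi}\cite{Po}
For $\sigma>0$ let $I^\sigma f(t)=\frac1{\Gamma(\sigma)}\int_0^t(t-s)^{\sigma-1}f(s)\,ds$, and write $I=I^1$. The Caputo derivative of order $0<\beta<1$ is $\Dc x=\frac{d}{dt}I^{1-\beta}\big(x-x(0)\big)$. For $\beta=1$ it is the ordinary derivative.
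\end{defi}

\begin{req}\label{rI}
We have $I^\sigma I^\tau=I^{\sigma+\tau}$. For continuous $f$, the equation $\Dc x=f$ means $x=x(0)+I^\beta f$. The operator $I^\sigma$ is bounded on $L^1(0,1)$ and in the supremum norm $\|\cdot\|_\infty$ on $[0,1]$. If $\sigma\ge1$, then $\|I^\sigma f\|_\infty\le\|f\|_1/\Gamma(\sigma)$.
\end{req}

\begin{theo}[Davis, Putnam, Robinson, Matiyasevich; see \cite{Ma}]\label{mrdp}
For every recursively enumerable set $\mathcal S\subset\mathbb N$ there is a polynomial $U\in\mathbb Z[a,\zeta_1,\dots,\zeta_k]$ such that $a\in\mathcal S$ if and only if $U(a,\cdot)$ has a zero in $\mathbb Z^k$.
\end{theo}

\begin{theo}[\cite{MA}]\label{ma}
It is NP-complete to decide, for positive integers $a_1,a_2,a_3$ written in binary, whether $a_1X^2+a_2Y=a_3$ has a solution in natural numbers.
\end{theo}

From now on $P\in\mathbb Z[\zeta_1,\dots,\zeta_k]$ has degree at most $D$, where $D\ge2$, and
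$$L=k+2,\qquad K=2L.$$
When an integer zero $\zeta$ of $P$ is given, $H\ge2$ is a bound for the absolute values of the $\zeta_i$ and of the coefficients of $P$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $k$, $D$, $\beta$ and on an integer $N$ that will be fixed in terms of these. They never depend on the coefficients of $P$ or on the delays, and they can be computed by following the estimates.

For an $L$-tuple $\omega$ of positive integers put
$$\xi(\omega)=\big((2\pi\omega_1)^{-2},\dots,(2\pi\omega_L)^{-2}\big).$$

\begin{lemma}\label{l1}
From $P$ one can compute a symmetric polynomial $q\in\mathbb Q[\xi_1,\dots,\xi_L]$ of degree at most $C$, divisible by $\xi_1\cdots\xi_L$ and vanishing whenever two variables are equal, with the following properties.
\begin{description}
\item[(a)] If $P$ has no integer zero, then $q(\xi(\omega))\le0$ for all $\omega$.
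\item[(b)] If $P$ has an integer zero, then $q(\xi(\omega))\ge H^{-C}$ for some $\omega$.
\end{description}
\end{lemma}

\begin{proof}
For $v=(v_2,\dots,v_L)$ and $1\le i\le k$ let $\zeta_i(v)=v_{i+2}-(i+1)v_2$, and set
$$P_1(v)=P(\zeta(v))^2+\Big(v_2-2-\sum_{i=1}^k\zeta_i(v)^2\Big)^2 .$$
The integer zeros of $P_1$ correspond to those of $P$. At a real zero of $P_1$ we have $v_2\ge2$ and $|\zeta_i(v)|<v_2/2$, hence
\begin{equation}\label{order}
1<v_2<v_3<\dots<v_L .
\end{equation}
Let $P_2(\omega)=\omega_1^{2D}P_1(\omega_2/\omega_1,\dots,\omega_L/\omega_1)$, a homogeneous integer polynomial. The product of its images under all signed permutations of the variables has the form $S(\omega_1^2,\dots,\omega_L^2)$. Here $S$ is a symmetric integer polynomial, homogeneous of degree $e=D\,2^LL!$. Put $\Pi=\xi_1\cdots\xi_L$ and $S^*(\xi)=\Pi^eS(1/\xi_1,\dots,1/\xi_L)$, which is a polynomial, and define
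$$q(\xi)=\Pi\prod_{i<j}(\xi_i-\xi_j)^2\,\Big[\Pi^{2e}\Big(\sum_{i}\xi_i-\frac1{40}\Big)-S^*(\xi)^2\Big].$$

Let $\xi=\xi(\omega)$, with the $\omega_i$ distinct. Then $\sum\xi_i<\sum_{l\ge1}(2\pi l)^{-2}=\frac1{24}$. Since $\pi^2<10$, we have $\sum\xi_i\ge\frac1{4\pi^2}>\frac1{40}$ if some $\omega_i$ equals $1$, and $\sum\xi_i<\frac1{24}-\frac1{40}<\frac1{40}$ otherwise. Moreover,
$$S^*(\xi)=\Pi^e(2\pi)^{2e}S(\omega_1^2,\dots,\omega_L^2)$$
is either zero or of modulus at least $\Pi^e$. Therefore $q(\xi)>0$ if and only if $S(\omega_1^2,\dots,\omega_L^2)=0$ and some $\omega_i$ equals $1$.

If this happens, then for some $j$ the ratios $\pm\omega_i/\omega_j$, $i\ne j$, suitably ordered, form a zero of $P_1$. By \eqref{order}, $\omega_j$ is the least entry of $\omega$. So $\omega_j=1$ and the zero is an integer one. This proves (a).

Conversely, an integer zero of $P$ gives an integer zero $v$ of $P_1$ with entries at most $CH^2$. Take $\omega=(1,v_2,\dots,v_L)$, whose entries are distinct by \eqref{order}. Then $S^*(\xi)=0$, and all the numbers $\xi_i$ and $|\xi_i-\xi_j|$, $i\neq j$, are at least $H^{-C}$. This proves (b).
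\end{proof}

Let $\Sigma=\{1\ge t_1\ge\dots\ge t_K\ge0\}$.

\begin{lemma}\label{l2}
Let $N$ be an integer, large enough in terms of $k$ and $D$. From $P$ one can compute a homogeneous polynomial
$$Q(\gamma_0,\dots,\gamma_K)=\sum_{|\alpha|=N}c_\alpha\frac{\gamma^\alpha}{\alpha!},\qquad c_\alpha\in\mathbb Q\cap[-1,1],$$
such that the functional
$$J(r)=\int_\Sigma Q(1-t_1,\,t_1-t_2,\dots,t_{K-1}-t_K,\,t_K)\,r(t_1)\cdots r(t_K)\,dt$$
on $C([0,1],\mathbb R)$ has the following properties.
\begin{description}
\item[(a)] $J(r)$ does not change when a constant is added to $r$.
\item[(b)] If $P$ has no integer zero, then $J(r)\le0$ for all $r$.
\item[(c)] If $P$ has an integer zero, then $J(r_0)\ge H^{-C}$ for some $1$-periodic trigonometric polynomial $r_0$ with $1\le r_0\le2L+1$.
\end{description}
\end{lemma}

\begin{proof}
Write $\hat r(l)=\int_0^1r(t)e^{-2\pi ilt}dt$. For $j\ge1$, the Fourier series of the Bernoulli polynomial $B_{2j}\in\mathbb Q[t]$ gives
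$$R_j(r):=\sum_{l\ge1}\frac{|\hat r(l)|^2}{(2\pi l)^{2j}}=\frac{(-1)^{j-1}}{2(2j)!}\int_0^1\!\!\int_0^1B_{2j}(|t-s|)\,r(t)r(s)\,ds\,dt .$$
Write $q=\sum_\mu q_\mu\xi^\mu$, where all $\mu_i\ge1$, and put
\begin{equation}\label{J0}
J_0(r)=\sum_\mu q_\mu\prod_{i=1}^LR_{\mu_i}(r)=\sum_\omega q(\xi(\omega))\prod_{i=1}^L|\hat r(\omega_i)|^2 .
\end{equation}
The last series converges absolutely, and it shows that $J_0$ satisfies (a) and (b). For (c), take $\omega$ from Lemma~\ref{l1}(b) and
\begin{equation}\label{r0}
r_0(t)=L+1+\sum_{i=1}^L\cos(2\pi\omega_it).
\end{equation}
Since $q$ is symmetric and vanishes when two variables agree, $J_0(r_0)=L!\,4^{-L}q(\xi(\omega))$.

The middle expression in \eqref{J0} is an integral over $[0,1]^K$. Split the cube according to the order of the variables and relabel them. This writes $J_0(r)$ as the integral over $\Sigma$ of $r(t_1)\cdots r(t_K)$ times a rational polynomial whose degree is bounded in terms of $k$ and $D$. Substitute $t_i=\gamma_i+\dots+\gamma_K$, and make the polynomial homogeneous of degree $N$ by using $\gamma_0+\dots+\gamma_K=1$. Its coefficients in the basis $\gamma^\alpha/\alpha!$ are fixed polynomials in the coefficients of $P$. Dividing by one plus their largest modulus gives $Q$. In case (c) this divisor is at most $H^C$.
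\end{proof}

The next lemma shows that a delay can evaluate $J$. Operators act on functions on $[0,1]$ that are extended by zero to $t<0$, and $\one$ is the function equal to $1$ on $[0,1]$. For a continuous $g\ge0$ put
$$\Delta f(t)=f(t)-f(t-g(t)),\qquad r(t)=\min\{g(t),t\}.$$
For $j\ge1$ and $\alpha=(\alpha_0,\dots,\alpha_j)$ define the \emph{word}
$$W_\alpha=I^{\alpha_0+1}\Delta\,I^{\alpha_1+2}\Delta\cdots I^{\alpha_{j-1}+2}\Delta\,I^{\alpha_j+1}\one .$$
It has $j$ factors $\Delta$ and $|\alpha|+2j$ factors $I$. Since $\Delta If(t)=\int_{t-r(t)}^tf(s)\,ds$, we have
\begin{equation}\label{word}
W_\alpha(1)=\frac1{\alpha!}\int_{\Omega_j}(1-t_1)^{\alpha_0}(s_1-t_2)^{\alpha_1}\cdots(s_{j-1}-t_j)^{\alpha_{j-1}}s_j^{\alpha_j}\,ds\,dt,
\end{equation}
where
$$\Omega_j=\{1\ge t_1\ge s_1\ge t_2\ge\dots\ge t_j\ge s_j\ge0,\ \ s_i\ge t_i-r(t_i)\text{ for all }i\}.$$

\begin{lemma}\label{l3}
For every continuous $g\ge0$,
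$$\Big|\sum_{|\alpha|=N}c_\alpha W_\alpha(1)-J(r)\Big|\le C\int_0^1r^{K+1}dt .$$
\end{lemma}

\begin{proof}
Let $\Omega'=\{t\in\Sigma,\ t_i-r(t_i)\le s_i\le t_i\text{ for all }i\}$, which contains $\Omega_K$. Then $J(r)$ is the integral of $Q(1-t_1,t_1-t_2,\dots,t_K)$ over $\Omega'$. By \eqref{word}, the sum is the integral of $Q(1-t_1,s_1-t_2,\dots,s_K)$ over $\Omega_K$.

On $\Omega_K$ the two integrands differ by at most $C\sum_ir(t_i)$. This contributes at most $C\|r\|_1^{K-1}\int r^2$.

On $\Omega'\setminus\Omega_K$ we have $s_i<t_{i+1}$ for some $i<K$, and then $0\le t_i-t_{i+1}\le r(t_i)$. So this set has volume at most
$$K\|r\|_1^{K-2}\iint_{0\le t-s\le r(t)}r(t)r(s)\,ds\,dt .$$
The part of the double integral where $r(s)\le r(t)$ is at most $\int r^3$. On the other part, $0\le t-s\le r(s)$ and $r(t)r(s)\le r(s)^2$, so it is also at most $\int r^3$.

By H\"older's inequality on $[0,1]$, both $\|r\|_1^{K-1}\int r^2$ and $\|r\|_1^{K-2}\int r^3$ are at most $\int r^{K+1}$.
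\end{proof}

We study the linear FOTDS
\begin{equation}\label{sys}
\Dc x(t)=A_0x(t)+A_1x(t-g(t))+A_2d(t)+A_3x(t-h),\qquad t\ge0,
\end{equation}
where $x(t)\in\mathbb R^n$, the disturbance $d$ is continuous, and $x=\nu$ on $[-\frac14,0]$ for a continuous function $\nu$. The delays are \emph{admissible} if $g$ is continuous, $h$ is constant, and both take values in $[0,\frac14]$. For $A_3=0$ this is the system of \cite{BM} with $f=0$. The contraction argument of \cite{BM}, with $\|A_1\|+\|A_3\|$ in place of $\|A_1\|$, gives a unique solution. Throughout,
$$\|x\|=\max_i|x_i|,\qquad\|\nu\|=\max_s\|\nu(s)\| .$$

\begin{defi}\cite{BM,PT}
For given delays, \eqref{sys} is robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if $\|x(t)\|\le\varepsilon_2$ on $[0,T]$ whenever $\|\nu\|\le\varepsilon_1$ and $d^Td\le\rho^2$.
\end{defi}

\section{Stability analysis}\noindent
We take $A_2=0$, so the value of $\rho$ plays no role, and $\varepsilon_1=T=1$. The \emph{optimal bound} $\varepsilon^*$ is the supremum of $\|x(t)\|$ over $t\in[0,1]$, $\|\nu\|\le1$ and all admissible delays. A problem is called $\Pi^0_1$-complete if it is many-one equivalent to the complement of the halting problem.

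\begin{theo}\label{main}
Let $\beta\in(0,1]$ be rational. There are integers $n$ and $\varepsilon_2>1$ such that the following statements hold for the systems \eqref{sys} with $A_2=0$ and $A_0,A_1,A_3\in\mathbb Q^{n\times n}$, in the maximum norm. If $1/\beta$ is an integer, they hold with $A_3=0$.
\begin{description}
\item[(a)] It is undecidable whether \eqref{sys} is robustly FTS with respect to $\{1,\varepsilon_2,\rho,1\}$ for all admissible delays. More precisely, this problem is $\Pi^0_1$-complete.
\item[(b)] The problem remains undecidable if the system is known to be robustly FTS for all constant admissible delays. One may also restrict $g$ to any class of admissible functions that contains $\delta r_0$ for every positive $1$-periodic trigonometric polynomial $r_0$ and all $\delta>0$ small enough in terms of $r_0$.
\item[(c)] Unless $\mathsf P=\mathsf{NP}$, no algorithm computes $\varepsilon^*$ within $2^{-j}$ in time polynomial in $j$ and the bit size of the matrices.
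\end{description}
\end{theo}

Part (b) covers, for instance, the class $0\le g\le\bar g$, $|\dot g|\le\mu$, for any $0<\bar g\le\frac14$ and $\mu>0$. Theorem~\ref{main} is a consequence of the following reduction.

\begin{theo}\label{red}
Fix $k\ge1$, $D\ge2$ and $\beta=b/m\in(0,1]$ in lowest terms. There are integers $n$, $\varepsilon_2>1$ and a polynomial time algorithm that maps each $P$ to matrices $A_0,A_1,A_3\in\mathbb Q^{n\times n}$, with $A_3=0$ if $b=1$, such that the following hold. Here $A_2=0$, and FTS is meant with respect to $\{1,\varepsilon_2,\rho,1\}$ in the maximum norm.
\begin{description}
\item[(i)] The system is robustly FTS for all admissible delays with $g$ constant.
\item[(ii)] If $P$ has no integer zero, it is robustly FTS for all admissible delays.
\item[(iii)] If $P$ has an integer zero, let $r_0$ be given by \eqref{r0}. For every small $\delta>0$, FTS fails for $g=\delta r_0$ and all sufficiently small $h>0$. Moreover, $\varepsilon^*\ge\varepsilon_2+H^{-C}$.
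\end{description}
\end{theo}

\begin{proof}
We say that we are in the \emph{safe case} if $g$ is constant or $P$ has no integer zero. Fix $N$ in Lemma~\ref{l2} so that
$$N_0:=N+2K\ge Kb+2,\qquad N_0\equiv2\pmod b .$$

\medskip\noindent\textbf{Step 1: a combination of words whose sign detects a zero of $P$.}
Expand $(1-(\gamma_0+\gamma_1)^b)^K$ in the basis $\gamma_0^{\alpha_0}\gamma_1^{\alpha_1}/\alpha!$, and let $G$ be the corresponding combination of the words $W_{(\alpha_0,\alpha_1)}$. By \eqref{word}, with $\tau=t_1-s_1$,
$$G(1)=\int_0^1\!\!\int_0^{r(t)}\big(1-(1-\tau)^b\big)^Kd\tau\,dt .$$
Since $\tau\le1-(1-\tau)^b\le b\tau$ on $[0,1]$, this lies between $c\int r^{K+1}$ and $C\int r^{K+1}$.

If $g\equiv g_0$, then $\|r-g_0\|_1=g_0^2/2$, and Lemma~\ref{l2}(a) gives
$$|J(r)|=|J(r-g_0)|\le Cg_0^{2K}\le C\int_0^1r^{K+1}dt.$$
Together with Lemma~\ref{l2}(b), this shows that $J(r)\le C\int r^{K+1}$ in the safe case. By Lemma~\ref{l3}, there is an integer $C_1$, independent of $P$, such that $W=\sum c_\alpha W_\alpha-C_1G$ satisfies
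\begin{equation}\label{Wsafe}
W(1)\le0\quad\text{in the safe case.}
\end{equation}

Suppose now that $P$ has an integer zero, and let $g=\delta r_0$ with $0<\delta\le1/(8L+4)$. Then $r=g$ outside $[0,(2L+1)\delta]$, so $\|r/\delta-r_0\|_1\le C\delta$. Since $J$ is homogeneous of degree $K$,
\begin{equation}\label{Wbad}
W(1)\ge\delta^K\big(J(r_0)-C\delta\big).
\end{equation}
Note that each word of $W$ has $N_0-jb$ factors $I$, for some integer $j\ge0$.

\medskip\noindent\textbf{Step 2: passage to the order $\beta$.}
If $b=1$, then $I=(I^\beta)^m$. In this case we put $\cB=I$ and $F=W$, and we set $h=0$ in the rest of the construction, so that the term with $A_3$ does not occur.

If $b>1$, then $I$ is not a power of $I^\beta$, and we use the constant delay to differentiate. Put
$$\Delta_hf(t)=f(t)-f(t-h),\qquad \cM f(t)=\int_0^1f(t-h\tau)\,d\tau .$$
These operators commute with each other and with $I^\sigma$, and $\Delta_hI=h\cM$. Define the \emph{block}
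\begin{equation}\label{block}
\cB=I^{(m-b+1)\beta}\big(\Delta_hI^\beta\big)^{b-1}=\Delta_h^{b-1}I^b=h^{b-1}\cM^{b-1}I .
\end{equation}
In each word of $W$ with $N_0-jb$ factors $I$, replace every $I$ by $\cB$, and replace $\one$ by
$$(\Delta_h\cB)^{j(b-1)}\one=(h\cM)^{jb(b-1)}\one .$$
Call the result $\widetilde W$. Every word now carries the same power $h^\kappa$, where $\kappa=(b-1)N_0$. For each $l\ge0$ we have $\|\cM^lIf-If\|_\infty\le lh\|f\|_\infty$. The operators $I,\cM,\Delta$ have norm at most $2$ in the supremum norm. Removing the factors $\cM$ one group at a time, we obtain
$$|\widetilde W(1)-h^\kappa W(1)|\le Ch^{\kappa+1}.$$

Next, $\cB^{N_0-1}\Delta_h\cB\one=h^{\kappa+1}\cM^{\kappa+1}I^{N_0-1}\one$, and
$$\cM^{\kappa+1}I^{N_0-1}\one(1)=\int_{[0,1]^{\kappa+1}}\frac{(1-h\sum_i\tau_i)_+^{N_0-1}}{(N_0-1)!}\,d\tau\in[c,1]\qquad\text{for }0\le h\le\tfrac14 .$$
Hence there is an integer $C_2$, independent of $P$, such that $F=\widetilde W-C_2\,\cB^{N_0-1}\Delta_h\cB\one$ satisfies
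\begin{equation}\label{FW}
h^\kappa\big(W(1)-Ch\big)\le F(1)\le h^\kappa W(1).
\end{equation}

For every $b\ge1$, each word of $F$ is $\cB$ applied to a function bounded by $C$. So $F$ is Lipschitz with constant $C$, and \eqref{Wsafe} and \eqref{FW} give
\begin{equation}\label{Fsafe}
F(t)\le C(1-t)\quad\text{on $[0,1]$ in the safe case.}
\end{equation}

\medskip\noindent\textbf{Step 3: the system.}
Each word of $F$ is a product of factors $I^\beta$, $I^\beta\Delta$ and $I^\beta\Delta_h$ applied to $\one$, and its rightmost factor is $I^\beta$. We keep all words, including those with coefficient zero. Introduce one scalar state for each factor of each word, numbered from right to left within the word. The state of a rightmost factor obeys $\Dc z_i=w_1$, where $w_1$ is a further state defined below. Any other state obeys, according to its factor,
$$\Dc z_i(t)=z_{i-1}(t),\qquad z_{i-1}(t)-z_{i-1}(t-g(t))\qquad\text{or}\qquad z_{i-1}(t)-z_{i-1}(t-h).$$
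Write these equations as $\Dc z=\Phi$. Let $z^*$ be their solution for $w_1=1$ and zero initial function. Then $F=\lambda z^*$ for a rational row vector $\lambda$ with entries bounded by $C$.

FTS involves all initial functions and all coordinates, so we add states that make this particular solution and this particular output the worst ones. Let $Z=(y_0,\dots,y_{m-1},z)\in\mathbb R^{n_0}$ and $w\in\mathbb R^{n_0}$. For an integer $\Lambda\ge1$, impose
\begin{equation}\label{full}
\begin{gathered}
\Dc w=0,\qquad \Dc z=\Phi,\\
\Dc y_0=\Lambda y_1+\lambda\Phi,\qquad \Dc y_j=\Lambda y_{j+1}\quad(1\le j<m),
\end{gathered}
\end{equation}
where $y_m$ stands for $b!\,u$, with
$$u(t)=\frac1{3n_0}\sum_{i=1}^{n_0}\big(w_i(t)+w_i(t-g(t))+w_i(t-h)\big).$$
In the coordinates $x=(w+Z,\,w-Z)$, this is a system \eqref{sys} of dimension $n=2n_0$ with rational matrices, and
$$\|x\|=\max_i\big(|w_i|+|Z_i|\big).$$
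We put $\varepsilon_2=1+\Lambda^m$. The integer $\Lambda$ will be fixed in Step 4, independently of $P$, and the constants in that step do not depend on $\Lambda$. Only $\lambda$ depends on $P$. It is obtained from the coefficients of $P$ by a fixed number of arithmetic operations and comparisons, hence in polynomial time.

Since $m\beta=b$, integrating \eqref{full} gives
\begin{equation}\label{y0}
y_0(t)=\sum_{j=0}^{m-1}\frac{\Lambda^jt^{j\beta}}{\Gamma(j\beta+1)}\,y_j(0)+\Lambda^m\,b!\,I^bu(t)+\lambda\big(z(t)-z(0)\big).
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (i) and (ii).}
Assume the safe case and let $\|\nu\|\le1$. Then $|w_i|\le1$ and $|u|\le1$ at all times. On $[0,1]$ we have $\|z\|\le C$ and $|y_j|\le C\Lambda^{m-1}$ for $1\le j<m$. On $[0,\frac12]$, \eqref{y0} gives $|y_0|\le\Lambda^m/2+C\Lambda^{m-1}$. For large $\Lambda$ all these bounds are at most $\Lambda^m$. It remains to prove that $y_0\le\Lambda^m$ on $[\frac12,1]$, because the lower bound then follows on replacing $\nu$ by $-\nu$.

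Put $\theta=\int_0^{1/4}(1-u(s))\,ds\ge0$. We have $1-w_i\ge0$ everywhere, and $|Z_i(s)|\le1-w_i(s)$ for $s\le0$. The definition of $u$ therefore gives, for every $i$,
\begin{equation}\label{def}
\big(1-w_i(0)\big)+|Z_i(0)|+\int_{\{s\ge0:\,s<g(s)\}}|Z_i(s-g(s))|\,ds+\int_0^h|Z_i(s-h)|\,ds\le C\theta .
\end{equation}
Let $\tilde z$ be the restriction of $z-z^*$ to $[0,1]$, extended by zero. Then
$$\tilde z_i=z_i(0)+I^\beta\big(\mathcal T_i\tilde z_{i-1}+\phi_i\big)\quad\text{on }[0,1].$$
Here $\mathcal T_i$ is the identity, $\Delta$ or $\Delta_h$, and $\phi_i$ is the contribution of the initial function, which is zero when $\mathcal T_i$ is the identity. For a rightmost factor we have instead $\mathcal T_i=0$ and $\phi_i=w_1(0)-1$. In all cases $|z_i(0)|+\|\phi_i\|_1\le C\theta$ by \eqref{def}.

We now follow a word from right to left, one block at a time. Suppose that the input error of a block is at most $C\theta$ in $L^1$. Since $I^\beta$ and $\Delta_h$ are bounded on $L^1$, the same is true of the input error of its final part $I^{(m-b+1)\beta}$. The order of this part is at least $1$, because
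$$b(m-b+1)-m=(b-1)(m-b)\ge0 .$$
By Remark~\ref{rI}, the output error of the block is at most $C\theta$ in the supremum norm. This bound is preserved by a factor $\Delta$ or $\Delta_h$ placed after the block, so the input error of the next block is again at most $C\theta$ in $L^1$. Each word ends with a complete block. Hence
$$\|\lambda z-F\|_\infty\le C\theta .$$

For $t\ge\frac12$ we have $b!\,I^bu(t)=t^b-b!\,I^b(1-u)(t)\le t-c\theta$. Inserting these estimates and \eqref{Fsafe} into \eqref{y0}, we get
$$y_0(t)\le\Lambda^m-(\Lambda^m-C)(1-t)-\big(c\Lambda^m-C\Lambda^{m-1}\big)\theta .$$
For $\Lambda$ large enough, independently of $P$, this is at most $\Lambda^m$. We fix such a $\Lambda$. This proves (i) and (ii).

\medskip\noindent\textbf{Step 5: proof of (iii).}
Take $\nu\equiv(1,\dots,1)$, that is, $w_i=1$ and $Z=0$ initially. Then $u=1$ and $z=z^*$, so \eqref{y0} gives
$$x_1(1)=\varepsilon_2+F(1).$$
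By \eqref{Wbad} and Lemma~\ref{l2}(c), $W(1)>0$ for $g=\delta r_0$ and every small $\delta>0$. If $b=1$, then $F(1)=W(1)$. If $b>1$, then $F(1)>0$ for all small $h>0$ by \eqref{FW}. So FTS fails. Finally, choose $\delta$, and then $h$ if $b>1$, equal to sufficiently large fixed powers of $1/H$. The same inequalities give $F(1)\ge H^{-C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{mrdp} to the halting set $\mathcal S$. Choose $k\ge5$ and $D\ge2$ so that all the polynomials $U(a,\cdot)$ have at most $k$ variables and degree at most $D$. By Theorem~\ref{red}, the system attached to $U(a,\cdot)$ is robustly FTS for all admissible delays if and only if $a\notin\mathcal S$. This proves the hardness in (a), and parts (i) and (iii) of Theorem~\ref{red} give (b).

To finish (a), we show that failure of FTS is recursively enumerable. The solution depends continuously on $(\nu,g,h)$, with the uniform topology on $\nu$ and $g$. So if $\|x(t)\|>\varepsilon_2$ occurs, it occurs for rational $t,h$ and for piecewise linear $\nu,g$ with rational vertices. For such data the Picard iterates are computable, and the contraction estimate of \cite{BM} bounds their error explicitly. An exhaustive search therefore detects every failure.

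For (c), take $P=a_1\zeta_1^2+a_2(\zeta_2^2+\dots+\zeta_5^2)-a_3$. By the four squares theorem, $P$ has an integer zero exactly when the equation of Theorem~\ref{ma} is solvable. In that case we may take $H=1+\max a_i$, and $\varepsilon^*\ge\varepsilon_2+H^{-C}$. Otherwise $\varepsilon^*\le\varepsilon_2$. The two cases are separated by an approximation within $2^{-j}$ with $j=O(\log H)$.
\end{proof}

\begin{req}
By Theorem~\ref{main}(a), the robustly FTS systems in that theorem do not form a recursively enumerable set. So any procedure that certifies FTS, and never does so wrongly, misses infinitely many of them, even if it is allowed to run forever on other inputs. This applies to every computable hierarchy of strict or non-strict matrix inequalities with rational data.
\end{req}

\begin{req}
The undecidability concerns the exact threshold: our stable systems have $\varepsilon^*=\varepsilon_2$. It does not rule out approximating $\varepsilon^*$, for which Theorem~\ref{main}(c) is the obstruction that we prove. The difficulty does not lie in solving the equation for a given delay. The system \eqref{full} is strictly triangular, so the fixed point iteration of \cite{BM} reaches the solution in finitely many steps.
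\end{req}

\begin{req}
There is also an input-output version that involves no vector norm. In \eqref{full}, delete $w$, replace $w_1$ and $u$ by a scalar disturbance $d$ with $|d|\le1$, and take the zero initial function. The function $I^b(1-d)$ is nondecreasing, so \eqref{block} gives $|\cB(1-d)|\le2^{b-1}I^b(1-d)$. The later factors of each word are causal and bounded in the supremum norm. Hence $|\lambda z-F|\le C\,I^b(1-d)$, and \eqref{y0} gives $y_0(t)\le\Lambda^mt^b+F(t)$ for large $\Lambda$, with equality for $d=1$. By \eqref{Fsafe} and Step 5, the bound $|y_0|\le\Lambda^m$ holds on $[0,1]$ for all such $d$ and all admissible delays if and only if $P$ has no integer zero. So this property is undecidable too, for the same orders and delays.
\end{req}

\section{Illustrative examples}\noindent
The dimensions produced by Theorem~\ref{red} are very large, so we specify the two examples through their polynomials.

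\begin{exe}
Let $\beta=\frac12$, so that there is a single delay, and let $P_a=\zeta_1^3+\zeta_2^3+\zeta_3^3-a$. The systems attached to $P_{32}$ and $P_{33}$ have the same dimension and the same threshold $\varepsilon_2$. Both are robustly FTS for all constant admissible delays.

A sum of three cubes is never congruent to $5$ modulo $9$. Hence the system attached to $P_{32}$ is robustly FTS for all admissible delays. On the other hand, Booker \cite{Bo} found that
$$33=8866128975287528^3-8778405442862239^3-2736111468807040^3 .$$
So the system attached to $P_{33}$ is not. The violating delay given by \eqref{r0} has five harmonics: one of frequency $1$ and four of frequencies between $10^{32}$ and $10^{33}$.
\end{exe}

\begin{exe}
Let $\beta=0.9$, the order used in the first example of \cite{BM}, so that both delays are present. The construction behind Theorem~\ref{mrdp} gives a polynomial that has an integer zero if and only if the set theory ZFC is inconsistent. The attached system is robustly FTS for all admissible delays if and only if ZFC is consistent, and this equivalence is provable in ZFC. By G\"odel's second incompleteness theorem, if ZFC is consistent, then this system is robustly FTS and ZFC cannot prove it. For $\beta=\frac12$ or $\beta=1$, the same example needs only one delay.
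\end{exe}

\section{Conclusion}\noindent
For linear FOTDSs of rational order with uncertain delays, robust FTS in the maximum norm is undecidable in a fixed dimension and on a fixed time interval. One time-varying delay suffices when $1/\beta$ is an integer. For the other rational orders our proof uses an additional unknown constant delay. In this setting, sufficient conditions such as that of \cite{BM} cannot be refined into an exact algorithmic test. We leave open whether the constant delay can always be removed, and whether the theorem holds for the Euclidean norm of the full state.

\end{document}
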